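\documentclass[11pt]{article}
\usepackage[a4paper,hmargin=1in,vmargin=0.92in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Attention Near Any Context:\\
\large Sparsity Determines Running Time and Cache Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Can the structure of a particular context make accurate attention cheaper than summing over its non-negligible weights? We show that it cannot, once the context carries a small amount of noise. Take any $n$ queries, keys and values with the usual norm bounds, in dimension $(\log n)^{1+\Omega(1)}\le d\le n^{o(1)}$, with any mask and any position bias. Add Gaussian noise of size $1/\mathrm{poly}(d)$, and ask for the outputs to inverse-polynomial accuracy.

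Under the Orthogonal Vectors Hypothesis, the optimal running time has the same exponent as the number of attention weights of inverse-polynomial size. This holds for every efficiently generated context, with arbitrary dependence between tokens. The lower bound allows the algorithm to know the noiseless context, to spend polynomial time indexing the noisy keys and values, and to answer each row correctly with only a small constant probability.

The corresponding statement for memory is unconditional. A key--value cache needs $\Theta(d\log n)$ bits for each past token that receives an inverse-polynomial weight from some later query. At this accuracy, therefore, sparse attention and eviction of unused tokens are optimal context by context. Both conclusions fail if the dimension is $(\log n)^{1+o(1)}$ or the noise is $d^{-\omega(1)}$.
\end{abstract}

\section{Introduction}

A dense attention matrix need not be expensive. If all $n$ keys are equal, every weight is $1/n$ and a single average answers every query. Clustered keys, low-rank scores and periodic patterns allow similar savings. The known lower bounds for attention~\cite{keles,as,gupta,hard} do not exclude such savings on real data, because each constructs its own hard input. The statistical theory of long contexts~\cite{bohbot,yang} concerns typical inputs, but assumes independent tokens. We ask what attention costs near a context that is handed to us, such as one produced by a trained model reading a document.

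The answer depends only on which weights are non-negligible. After a perturbation that changes every weight by a factor $1+o(1)$, an accurate algorithm must spend time on each such weight, and an accurate cache must spend memory on each key that will receive one. The savings in the example above disappear under this perturbation, and so do those from any other structure.

\paragraph{Organization.} The model and the result on running time follow below. Section~\ref{sec:cache} treats the cache, and Section~\ref{sec:sharp} shows which hypotheses are necessary. Section~\ref{sec:sketch} describes the two lower-bound arguments. Section~\ref{sec:related} covers earlier work and the limits of the results. The appendices contain the proofs.

\paragraph{Model.}
A context is a list of queries, keys and values $q_i,k_i,v_i\in\R^d$, $1\le i\le n$. Its attention weights and outputs are
\[
 w_{ij}=\frac{e^{q_i^\top k_j+B_{ij}}}{\sum_l e^{q_i^\top k_l+B_{il}}},
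 \qquad Y_i=\sum_j w_{ij}v_j .
\]
The temperature and any rotary encoding are absorbed into the queries and keys. The matrix $B$ holds the mask and the additive position bias. Its entries lie in $\R\cup\{-\infty\}$, with at least one finite entry in each row.

Fix $c\in(0,1)$ and $\kappa\ge2$, and let $d=d(n)$. A \emph{reference} consists of a matrix $B$ and a context $(\bar q_i,\bar k_i,\bar v_i)_{i\le n}$ such that
\begin{equation}\label{eq:model}
 (\log n)^{1+c}\le d\le n^{o(1)},\qquad
 \norm{\bar q_i}^2,\ \norm{\bar k_i}^2\le d^{1-c},\qquad
 \norm{\bar v_i}\le d .
\end{equation}
Bounded entries with the standard score factor $d^{-1/2}$ give squared query and key norms $O(\sqrt d)$, so \eqref{eq:model} also permits much lower temperatures. The \emph{input} is the reference with independent $\mathcal N(0,\sigma^2)$ noise added to every coordinate of every query, key and value, where
\[
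 \sigma=d^{-\kappa}.
\]
Write $\bar w_{ij}$ for the weights of the reference. For $K\ge1$ put
\[
 \deg_K(i)=\#\{j:\bar w_{ij}\ge n^{-K}\},\qquad m_K=\sum_i\deg_K(i).
\]
An answer $\widehat Y_i$ is \emph{$C$-accurate} if $\norm{\widehat Y_i-Y_i}_\infty\le n^{-C}$. For a given algorithm and reference, $\alpha_i$ denotes the probability of this event over the noise and the algorithm's coins.

An algorithm is a randomized word-RAM program with two stages. The first receives the whole reference and the noisy keys and values. It builds an index in time $n^\nu$, for a fixed $\nu\ge3$. The second receives the noisy queries and returns its answers within time $T$. We charge only $T$, which may depend on the reference, and take $T\ge n$ by convention. Reference entries have $n^{o(1)}$ bits, and the input is read to $\lceil\log^2n\rceil$ binary places. A \emph{generator} is a randomized program that outputs a reference of length $n$ in time $n^\nu$.

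The time bound uses the Orthogonal Vectors Hypothesis (OVH)~\cite{williams}, in its randomized form~\cite{huang}. It states that for every $\varepsilon>0$ there is $c_0$ such that no bounded-error algorithm decides in time $O(N^{2-\varepsilon})$ whether two lists of $N$ vectors in $\{0,1\}^{\lceil c_0\log N\rceil}$ contain an orthogonal pair, one vector from each list.

\begin{theorem}[Running time near any context]\label{thm:time}
\leavevmode
\begin{enumerate}
\item For every $C>0$ and every reference, time $T=m_{C+2}\,n^{o(1)}$ suffices to make all rows $C$-accurate with probability $1-o(1)$.
\item Assume OVH. For every $K\ge1$ and $\varepsilon\in(0,1)$ there is $C=C(c,\kappa,\nu,K,\varepsilon)$ with the following property. There are no $\delta>0$, generator and algorithm such that, for all large $n$, the generated reference satisfies
\begin{equation}\label{eq:favorable}
 T\le m_K\,n^{-\varepsilon}
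 \qquad\text{and}\qquad
 \sum_i\alpha_i\deg_K(i)\ge\delta\,m_K
\end{equation}
with probability at least $\delta$.
\end{enumerate}
\end{theorem}

The algorithm in part~1 is ordinary sparse attention. The second condition in \eqref{eq:favorable} holds, for instance, if each row is accurate with probability $1\%$. If the generator is deterministic and $m_K=n^{\mu_K+o(1)}$ for each $K$, the two parts identify $\sup_K\mu_K$ as the optimal time exponent for attaining all polynomial accuracies.

The generator may produce text with a language model and read off the queries, keys and values of any head that obeys \eqref{eq:model}. Larger or correlated Gaussian noise is covered when its covariance is at least $\sigma^2I$: the excess can be moved into the reference, as long as \eqref{eq:model} is preserved. References that cannot be generated efficiently are covered if OVH also holds for algorithms with advice.

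As an example, suppose that all unmasked scores are $O(\log n)$ in absolute value. For large $K$, the count $m_K$ is then the number of unmasked entries. Direct evaluation therefore has the optimal exponent for every mask, whether full, causal, windowed or block-sparse. Block-diagonal masks give the same conclusion for several heads evaluated together.

\section{The size of the key--value cache}\label{sec:cache}

Fix a position $t<n$. A \emph{cache of $s$ bits} is a function from the first $t$ input tokens to $\{0,1\}^s$. A decoder must answer the rows $i>t$ from the cache and the input tokens $t+1,\ldots,n$. Both may use shared coins, unlimited computation and the entire reference. The past tokens that are still needed form the set
\[
 J_K(t)=\{j\le t:\ \bar w_{ij}\ge n^{-K}\text{ for some }i>t\}.
\]

\begin{theorem}[Cache size near any context]\label{thm:cache}
The following statements hold for large $n$, uniformly over references and over $t$.
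\begin{enumerate}
\item For every $C>0$, a cache of $O_C(|J_{C+2}(t)|\,d\log n)$ bits makes all rows $i>t$ $C$-accurate with probability $1-o(1)$.
\item For every $K\ge1$ and $\delta>0$ there is $C=C(c,\kappa,K,\delta)$ such that any cache with $\alpha_i\ge\delta$ for all $i>t$ has
\[
 s\ge |J_K(t)|\,d\log n .
\]
\end{enumerate}
\end{theorem}

No complexity hypothesis is used here. Part~1 evicts the tokens that will not be needed and stores the others. Part~2 applies to every representation, including merged tokens, low-rank projections, recurrent states and vector quantization.

Both theorems connect cost with the statistical risks studied by Yang~\cite{yang}. For independent centered scalar values of unit variance, the reference weights give the tokenwise risk $Q=n^{-1}\sum_{i,j}\bar w_{ij}^2$. Let $p_j=(n-t)^{-1}\sum_{i>t}\bar w_{ij}$. The past then contributes $P=\sum_{j\le t}p_j^2$ to the pooled risk of the later rows. Weights below $n^{-2}$ carry mass at most $1/n$ in each row, so the Cauchy--Schwarz inequality gives
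\[
 m_2\ge\frac{(n-1)^2}{nQ},\qquad
 |J_2(t)|\ge\frac1P\Big(\sum_{j\le t}p_j-\frac1n\Big)_+^2 .
\]
Thus a head that divides the variance of value noise by a large factor needs proportionally more time to evaluate. A small pooled risk likewise forces a large cache, provided the later rows put a fixed fraction of their mass on the past.

\section{When other structure helps}\label{sec:sharp}

The assumptions on the dimension and the noise are sharp, and an assumption on the accuracy is unavoidable.

\begin{proposition}[Necessity of the hypotheses]\label{prop:sharp}
Fix $C>0$. In parts 1 and 2, let $B$ be the full or causal mask with no further bias.
\begin{enumerate}
\item Suppose that $d\le(\log n)^{1+o(1)}$. On every context obeying the norm bounds of \eqref{eq:model} up to a factor two, all rows can be made $C$-accurate in time $n^{1+o(1)}$ with a cache of $n^{o(1)}$ bits.
\item Suppose that \eqref{eq:model} holds but $\sigma=d^{-\omega(1)}$. The same time and cache size suffice for the zero reference, with probability $1-o(1)$, although $m_1\ge n^2/2$.
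\item In the model of Section~1, time $T=n^{1+2C+o(1)}$ suffices for every reference, with probability $1-o(1)$. In particular, no quadratic lower bound holds for $C<1/2$.
\end{enumerate}
\end{proposition}

\section{Why every weight has a cost}\label{sec:sketch}

\paragraph{Time.}
We place one Boolean vector at each query position and one at each key position. Their encodings lie in a random subspace of dimension slightly larger than $\log n$, on which the reference has small projections. We then move each token along a two-parameter family. One parameter erases its component in the subspace, and the other inserts the encoding. For small parameters the motion is hidden by the noise, so the algorithm must work there. Unnormalized attention sums are entire functions of the parameters. They can be extrapolated, with polynomial loss, to the point where the erasure is complete.

We leave the rest of the reference in place. It multiplies the contribution of each pair by a factor comparable, up to $n^{o(1)}$, with $\bar w_{ij}$. A linear combination of the extrapolated sums cancels every nonorthogonal pair exactly, whatever this factor is. An orthogonal pair is therefore visible whenever it lands on a weight of at least $n^{-K}$. Under a random placement this has probability $m_K/n^2$. About $n^2/m_K$ repetitions find the pair, and OVH says that they must take about $n^2$ time in total.

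Most answers may be wrong, so extrapolation yields a short list of candidates. We arrange for each candidate to name the position of a key. False candidates are then removed by testing a single pair of Boolean vectors.

\paragraph{Memory.}
Some polynomial of degree $O(\log n/\log d)$ vanishes at all keys except a chosen one. Because of the noise, it is not too small at the chosen key. Integrating the unnormalized output against this polynomial, over the noise of one query, isolates the corresponding value. Two value lists that share a cache must therefore nearly agree at each position of $J_K(t)$ with constant probability. Each such agreement accounts for order $d\log n$ bits.

\section{Related work and scope}\label{sec:related}

Our starting point is Yang's analysis of Gaussian self-attention~\cite{yang}, which sharpens the rates of Bohbot et al.~\cite{bohbot} and tests column masses as a rule for allocating cache precision. It names growing dimension and dependent tokens as cases requiring new estimates. We allow both, and determine the computational cost instead of the statistical error.

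Duman Keles et al.~\cite{keles} prove worst-case time lower bounds for full and windowed attention. Alman and Song~\cite{as} locate the threshold in entry size at logarithmic dimension and inverse-polynomial accuracy. Parts 1 and 2 of Proposition~\ref{prop:sharp} use their polynomial method. Gupta et al.~\cite{gupta} treat arbitrary temperatures, and Haverbeck et al.~\cite{hard} rule out nontrivial approximation guarantees that hold uniformly over inputs. These results show that some inputs are hard. Theorem~\ref{thm:time} gives a matching bound near each input. On the algorithmic side, Aliakbarpour et al.~\cite{support} extend the method of~\cite{as} to sub-Gaussian entries by treating the large entries exactly.

Haris and Onak~\cite{haris} and Chen et al.~\cite{stream} prove worst-case space bounds for streaming attention. Later work~\cite{aniso} observes that real keys differ from the isotropic keys of the hard instances. Haverbeck et al.~\cite{risk} study the risk of summarizing a given cache by a sparse measure on tokens. Theorem~\ref{thm:cache} concerns arbitrary bit strings and arbitrary references, at higher accuracy. Eviction by attention weight is used in H$_2$O~\cite{h2o}, among other systems.

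The input model is that of smoothed analysis~\cite{st}, without the maximum over references. Interpolating from random inputs to a worst-case input goes back to Lipton~\cite{lipton}. It was used for Gaussian permanents in~\cite{aa} and for fine-grained counting problems in~\cite{brsv,dlsv}. We also borrow stable analytic extrapolation~\cite{dt}, list decoding along lines~\cite{stv}, witness isolation~\cite{vv} and the splitting of an instance into small blocks~\cite{ww}. The leave-one-out step in the cache bound follows the smoothed analysis of tensor decompositions~\cite{bcmv}. The contribution here is to use these tools while leaving the reference, its mask and its large scores intact, which makes the bounds match for each context.

\paragraph{Scope.}
The time lower bound is conditional. We assume OVH directly and make no use of the Strong Exponential Time Hypothesis, whose recent refutation is noted in~\cite{huang}. The constants $C$ are large, and the one in Theorem~\ref{thm:time} grows as $\varepsilon$ decreases. The results therefore leave room for compression at coarse accuracy. The upper bounds take the sparsity pattern from the reference; finding an unknown pattern is a separate problem. We treat one attention layer, and do not know whether the norm bound in \eqref{eq:model} is necessary.

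\appendix
\section{Gaussian and polynomial estimates}

Throughout, $n$ is large, $\ell=\log n$ and $\Lambda=\ell/\log d$. By \eqref{eq:model},
\[
 d^\Lambda=n,\qquad \Lambda\to\infty,\qquad \Lambda=o(\ell),\qquad \ell\le d^{1-c/2}.
\]
Thus $d^{O(\Lambda)}$ is polynomial in $n$, whereas $2^{O(\Lambda)}=n^{o(1)}$.

\paragraph{Regular tokens.}
Normalize the kernel by the partition sum of the reference:
\[
 E_{ij}(q,k)=\frac{e^{q^\top k+B_{ij}}}{\sum_l e^{\bar q_i^\top\bar k_l+B_{il}}}.
\]
Call a query, key or value \emph{regular} if it lies within $2\sigma\sqrt d$ of its reference vector. By Gaussian concentration, a noisy vector is irregular with probability at most $e^{-d/2}=n^{-\omega(1)}$. For regular $q$ and $k$ at positions $i$ and $j$, the score differs from the reference score by at most $4\sigma d+4\sigma^2d=o(1)$. Hence
\begin{equation}\label{eq:regular}
 \tfrac12\bar w_{ij}\le E_{ij}(q,k)\le2\bar w_{ij}.
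\end{equation}
In a regular context, $w_{ij}=E_{ij}(q_i,k_j)/Z_i$ with $Z_i=\sum_lE_{il}(q_i,k_l)\in[1/2,2]$.

\paragraph{Two quoted inequalities.}
If $\Pi$ projects onto a uniformly random $r$-dimensional subspace of $\R^d$, then for each fixed $x$~\cite[Lemma~2.2]{dg},
\begin{equation}\label{eq:jl}
 \Pp\{\norm{\Pi x}^2>2(r/d)\norm x^2\}\le e^{-r/7}.
\end{equation}
If $G$ is a standard Gaussian vector and $f$ is a nonzero polynomial of degree at most $M$, where $M\ge1$, then for every $\eta>0$~\cite[Theorem~8]{cw},
\begin{equation}\label{eq:cw}
 \Pp\{|f(G)|\le\eta\norm{f(G)}_{L^2}\}\le C_0M\eta^{1/M},
\end{equation}
where $C_0$ is an absolute constant.

\begin{lemma}[List decoding with small real errors]\label{lem:list}
Fix $\beta\in(0,1]$ and put $u=\lceil4/\beta\rceil$. For an integer $M\ge1$ let $L=u^2M$ and $\Gamma=\{1/L,2/L,\ldots,1\}$. Given $f:\Gamma^2\to\R$ and $\eta>0$, one can compute in $2^{O(M)}$ arithmetic operations a list of bivariate polynomials with the following property. Suppose that $P$ has degree at most $M$ in each variable and $|P-f|\le\eta$ at $\beta L^2$ or more points of $\Gamma^2$. Then some listed polynomial differs from $P$ by at most $2^{O(M)}\eta$ in every coefficient. The implied constants depend only on $\beta$.
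\end{lemma}

\begin{proof}
Take $M+1$ points of $\Gamma$ in increasing order, numbered from zero. The coefficients of the $j$th Lagrange basis polynomial have absolute sum at most $(2L)^M/(j!(M-j)!)$. Summing over $j$ gives $(4L)^M/M!\le H:=(4eu^2)^M$. So a univariate polynomial of degree at most $M$ that is bounded by $\eta$ at these points has absolute coefficient sum at most $H\eta$. In particular it is bounded by $H\eta$ on $[0,1]$.

Consider one horizontal line of the grid. For a set $S$ of $\lceil\beta L/2\rceil\ge M+1$ points on it, let $P_S$ interpolate $f$ at the first $M+1$ of them. Call $S$ \emph{consistent} if $|P_S-f|\le(H+1)\eta$ on $S$. By enumeration, select a maximal family of consistent sets whose pairwise intersections have at most $M$ points. It has fewer than $u$ members, since $u$ such sets would cover at least $u\beta L/2-u^2M/2>L$ points.

Now choose $M+1$ lines and one selected polynomial on each, in all possible ways. For each choice, interpolate the coefficients in the second variable. This produces a list of at most $2^Lu^{M+1}$ polynomials.

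Given $P$, at least $\beta L/2\ge M+1$ lines contain $\beta L/2$ or more points with $|P-f|\le\eta$. On such a line, any set $S$ of $\lceil\beta L/2\rceil$ of these points is consistent, by the first paragraph. By maximality it shares at least $M+1$ points with a selected set $S'$. At those points $|P_{S'}-P|\le(H+2)\eta$. Hence the coefficients of $P_{S'}$ and of the restriction of $P$ to the line differ by at most $H(H+2)\eta$. Interpolating across $M+1$ such lines gives a listed polynomial whose coefficient errors are at most $H^2(H+2)\eta$.
\end{proof}

\section{The upper bounds}

\paragraph{Part 1 of Theorems~\ref{thm:time} and~\ref{thm:cache}.}
From the reference, compute in time $n^{2+o(1)}$ a set of pairs that contains all those with $\bar w_{ij}\ge2n^{-C-2}$ and none with $\bar w_{ij}<n^{-C-2}$. Evaluate attention on these pairs only, and renormalize. On a regular input, \eqref{eq:regular} bounds the omitted mass of each row by $8n^{-C-1}$. The output changes by at most $16(d+1)n^{-C-1}$, which proves the time bound.

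For the cache, store $k_j-\bar k_j$ and $v_j-\bar v_j$ for $j\in J_{C+2}(t)$, each coordinate to within $n^{-C-1}$. This takes $O_C(d\ell)$ bits per token and changes the outputs by a further $O(d^2n^{-C-1})$.

\paragraph{Proof of Proposition~\ref{prop:sharp}.}
Replace $e^{q^\top k}$ by its Taylor polynomial of degree $M$. The numerator and denominator of a row are then determined by the sums, over visible positions, of $\binom{d+M}{M}$ monomials in $k_j$ and of their products with $v_j$. These sums can be updated one token at a time. If all scores are at most $S\le M$ in absolute value, the relative error of the kernel is at most $e^{2S}(eS/M)^M$.

In part~1 we may take $S=\ell^{1-c/2}$ and $M=\lceil A\ell/\log\ell\rceil$ for a large constant $A$. The relative error is at most $n^{-Ac/3+o(1)}$. The number of monomials is at most $(e(d+M)/M)^M=\ell^{o(M)}=n^{o(1)}$. In part~2, a regular input has $S=4\sigma^2d=d^{-\omega(1)}$. Some $M=o(\Lambda)$ then gives relative error $n^{-C-1}$, and $(d+1)^M=n^{o(1)}$.

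For part~3, sample $\lceil n^{2C}d^4\rceil$ positions $j$ for row $i$ from the distribution $\bar w_{i\cdot}$. Average $E_{ij}(q_i,k_j)/\bar w_{ij}$, and its product with $v_j$, over the sample. On a regular input these variables are bounded by $2(d+1)$ in each coordinate and have means $Z_i$ and $Z_iY_i$. By Hoeffding's inequality and $\ell=o(d)$, all the estimates of $Z_i$ have error $o(n^{-C}/d)$ and all those of $Z_iY_i$ have error $o(n^{-C})$, with probability $1-o(1)$. Since $Z_i\ge1/2$, their ratios are $C$-accurate.

\section{The lower bound on time}

Let $c_0$ be the constant that OVH provides for $\varepsilon/(2\nu)$. Consider two lists of $N$ Boolean vectors of length $\lceil c_0\log N\rceil$, with members denoted by $x$ and $y$ respectively. Put $n=\lfloor N^{1/\nu}\rfloor$. We suppose that part~2 of Theorem~\ref{thm:time} fails for the constant $C$ in \eqref{eq:constants}, and find an orthogonal pair, if one exists, in time $N^2n^{-\varepsilon+o(1)}$. Until Section~\ref{sec:cost} we fix a reference that satisfies \eqref{eq:favorable}.

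\subsection{Encoding and parameters}

Set
\[
 \gamma=c/4,\qquad r=\lceil\ell d^\gamma\rceil\le d,\qquad
 R=\sqrt\ell\,d^{-\gamma},\qquad \rho=d^\gamma,\qquad \theta=\sigma d^{-4}.
\]
Divide the Boolean coordinates into $D$ groups of at most $\lfloor\gamma\log_2d\rfloor$ bits, with $D\le D_0\Lambda$ for a constant $D_0=D_0(c,c_0,\nu)$. There are at most $Dd^\gamma\le r$ pairs consisting of a group and a bit pattern on that group. Use them as coordinates of $\R^r$.

Let $\varphi(x)\in\{0,1\}^r$ mark the pattern of $x$ in each group. Let $\psi(y)\in\{0,1\}^r$ mark, in each group, all patterns that share a one with $y$. Then
\[
 z(x,y)=\varphi(x)^\top\psi(y)\in\{0,\ldots,D\}
\]
counts the groups in which $x$ and $y$ share a one. It vanishes exactly when $x$ and $y$ are orthogonal.

With $\lambda=1/(Dd^2)$, define coefficients $\pi_u$ by
\begin{equation}\label{eq:selector}
 \prod_{u=1}^D\frac{e^{\lambda z}-e^{\lambda u}}{1-e^{\lambda u}}
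 =\sum_{u=0}^D\pi_ue^{u\lambda z}.
\end{equation}
This expression equals one at $z=0$ and zero at $z=1,\ldots,D$. Since $1+e^{\lambda u}\le3$ and $e^{\lambda u}-1\ge\lambda$,
\begin{equation}\label{eq:selector-size}
 \sum_u|\pi_u|\le(3/\lambda)^D\le d^{4D}\le n^{4D_0}.
\end{equation}
We can now fix
\begin{equation}\label{eq:constants}
 M_0=\frac{K+4D_0+14}{\gamma},\qquad M=\lceil M_0\Lambda\rceil,\qquad
 C=2K+(\kappa+5)M_0 .
\end{equation}
Note that $C$ does not depend on $\delta$. Finally, put $\delta_0=(\delta/2)^4$ and $L_0=\lceil12/\delta_0\rceil$. Take $L$ and $\Gamma$ from Lemma~\ref{lem:list} with $\beta=\delta_0/4$, so that $L=O(\Lambda)\le d$. The points $(a,b)\in\theta\Gamma^2$ are called \emph{nodes}.

\subsection{One trial}

\paragraph{Placement.}
Choose $h$ uniformly from $\{1,\ldots,\lceil\log_2N\rceil+1\}$, and \emph{retain} each vector $y$ independently with probability $2^{-h}$. Cut the first list into query blocks and the second into key blocks, each of $n$ vectors. Pad the last blocks with repeated vectors, which in the second list are not retained. Assign the vectors of each block to the positions $1,\ldots,n$ by an independent uniform permutation.

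Declare each key position an \emph{anchor} independently with probability $1/2$. At each anchor $j$ draw $k_j\sim\mathcal N(\bar k_j,\sigma^2I)$. The anchors and their keys are shared by all blocks and all nodes. Draw also a uniformly random linear isometry $U:\R^r\to\R^d$, and put $\Pi=UU^\top$.

\paragraph{Queries and keys.}
In each query block, let $x_i$ be the vector at position $i$, and draw $q_i\sim\mathcal N(\bar q_i,\sigma^2I)$. In each key block, define $y_j$ and draw $k_j$ in the same way at the positions that are not anchors. Set
\begin{equation}\label{eq:curve}
 q_i(a,b)=q_i-a\Pi q_i+\frac bd\,U\varphi(x_i),\qquad
 k_j(a,b)=k_j-a\Pi k_j+\frac bd\,U\psi(y_j).
\end{equation}
Given the placement and $U$, at any node each of these vectors is Gaussian with covariance $\sigma^2(I-a\Pi)^2$. Its mean is within $2\theta\sqrt d$ of the reference vector. Its relative entropy with respect to the input law of that vector is therefore at most
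\[
 2\theta^2d/\sigma^2+2r\theta^2\le4d^{-7}.
\]
By Pinsker's inequality, the total variation distance is at most $d^{-3}$.

We remove this discrepancy by a maximal coupling, independently for each vector and node. Let $f_1$ be the density of the vector in \eqref{eq:curve} and $f_0$ the input density. Keep the vector with probability $\min\{1,f_0/f_1\}$. Otherwise draw repeatedly from $f_0$, accepting with probability $(1-f_1/f_0)_+$. The result has density $f_0$, and the expected number of extra draws is at most one.

Call a query or key \emph{faithful} if it is kept at all $L^2$ nodes. Each has this property with probability at least $1-1/d$. At any one node, the resulting queries and keys of a pair of blocks, anchors included, are independent and have exactly the input law.

\paragraph{Values and calls.}
In each key block, call position $j$ \emph{active} if it is not an anchor, its key is faithful and $y_j$ is retained. Define three vectors in $[0,1]^n$ by
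\[
 \chi^0_j=\mathbf 1\{j\text{ is an anchor}\},\qquad
 \chi^1_j=\mathbf 1\{j\text{ is active}\},\qquad
 \chi^2_j=\frac jn\,\chi^1_j .
\]
They do not depend on the node. Draw values $v_j\sim\mathcal N(\bar v_j,\sigma^2I)$ for the block. For each node, draw four independent uniform points $\tau=(\tau_0,\tau_1,\tau_2)$ from $\{1,\ldots,L_0\}^3$. For each $\tau$, add $n^{-1}\sum_{p=0}^2\tau_p\chi^p_j$ to the first coordinate of $v_j$, and run the first stage of the algorithm on these values and the keys of the node. Then run the second stage against the queries of the same node in every query block. Use fresh coins for each run, and undo any changes to the index afterwards.

The shift of the values has norm $O(n^{-1/2})=o(\sigma)$ and is independent of their noise. So the law of every call is within total variation distance $o(1)$ of the input law. This remains true conditionally on $U$, the retained set, the permutations and the anchor set.

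\paragraph{Decoding.}
Do the following for each pair of blocks and each row $i$. At a given node, the first coordinate of $Y_i$ is an affine function of $\tau$ with slopes $W_p/n$, where
\[
 W_p=\sum_jw_{ij}\chi_j^p,\qquad p=0,1,2.
\]
If the four points $\tau$ are affinely independent, the four answers determine estimates $\widehat W_p$. Let $S=Z_iW_0$, the sum of $E_{ij}$ over the anchors. This number does not depend on the key block, so we compute it directly, once for each query block, row and node. For $p=1,2$ record the datum $S\widehat W_p/\widehat W_0$, or zero if it is undefined.

For each $p$, regard the data as a function on $\Gamma^2$ and apply Lemma~\ref{lem:list} with
\[
 \eta=3n^{10}(\theta/\rho)^M .
\]
Delete all monomials of total degree above $M$ from each listed polynomial. For each resulting polynomial $\widehat P$, form
\[
 \widehat\Theta_p=\sum_{u=0}^D\pi_u\,\widehat P(1/\theta,\,b_u/\theta),
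 \qquad b_u=\sqrt{u/D}.
\]
For every pair of candidates $\widehat\Theta_1\ne0$ and $\widehat\Theta_2$, round $n\widehat\Theta_2/\widehat\Theta_1$ to an integer $j$. If $1\le j\le n$, test whether the Boolean vectors at query position $i$ and key position $j$ are orthogonal. Only pairs that pass this test are reported.

\subsection{The probability of success}

Suppose that some vector $x^*$ has an orthogonal partner. For one value of $h$, the expected number of its retained partners lies in $(1/4,1/2]$. For this $h$, exactly one partner $y^*$ is retained with probability at least $1/8$. The positions $(i,j)$ of $x^*$ and $y^*$ in their blocks are uniform on $\{1,\ldots,n\}^2$.

Call $(i,j)$ \emph{useful} if $\bar w_{ij}\ge n^{-K}$, $\alpha_i\ge\delta/2$ and $\deg_K(i)\ge2$. By \eqref{eq:favorable} and $T\ge n$, the number of useful pairs is at least $\delta m_K/2-n\ge\delta m_K/4$. For a useful pair, with probability at least $1/4$, position $j$ is not an anchor and some anchor $l$ has $\bar w_{il}\ge n^{-K}$. All these events hold together with probability
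\begin{equation}\label{eq:success}
 \Omega\big(m_K/(n^2\ell)\big).
\end{equation}
Condition on a retained set, permutations and an anchor set for which they hold. We show that row $i$ of this pair of blocks reports $(x^*,y^*)$ with probability at least $\delta_0/4$.

\paragraph{Many nodes carry accurate data.}
Let $\mathcal E$ be the event that the following hold in the two blocks:
\begin{itemize}
\item all queries and keys are regular, both as first drawn and as used at every node;
\item query $i$ and key $j$ are faithful;
\item $\norm{\Pi q_l}\le R$ and $\norm{\Pi k_l}\le R$ for all $l$.
\end{itemize}
The last condition follows from regularity and \eqref{eq:jl}, outside an event of probability $2ne^{-r/7}$, because $\sqrt{2rd^{-c}}+2\sigma\sqrt d\le R$. Hence $\Pp(\mathcal E)=1-o(1)$.

Call a node \emph{good} if $\mathcal E$ holds, its four points $\tau$ are affinely independent, and all four answers for row $i$ are $C$-accurate. Each answer is accurate with probability at least $\delta/2-o(1)$. Conditionally on everything except the points $\tau$ and the algorithm's coins, the four calls are independent and identically distributed. By Jensen's inequality, all four are accurate with probability at least $\delta_0-o(1)$. A plane contains at most a fraction $1/L_0$ of $\{1,\ldots,L_0\}^3$, so affine dependence has probability at most $3/L_0\le\delta_0/4$.

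Each node is thus good with probability at least $\delta_0/2$. Consequently, with probability at least $\delta_0/4$, at least a fraction $\delta_0/4$ of the nodes are good. No independence between nodes is needed for this. We assume this event from now on.

For $p=1,2$ define the entire function
\[
 F_p(a,b)=\sum_{l\text{ active}}\chi_l^p\,E_{il}\big(q_i(a,b),k_l(a,b)\big).
\]
Query $i$ and all active keys are faithful, so $F_p=Z_iW_p=SW_p/W_0$ at every node. By \eqref{eq:regular}, $W_0\ge n^{-K}/4$ and $S\le2$. At a good node, $|\widehat W_p-W_p|=O(n^{1-C})$ for $p=0,1,2$, because the affine system comes from a fixed finite set of invertible systems. The recorded datum therefore differs from $F_p$ by
\begin{equation}\label{eq:data}
 O(n^{2K+1-C})\le n^{10}(\theta/\rho)^M .
\end{equation}
The inequality follows from \eqref{eq:constants}, since $(\theta/\rho)^M\ge d^{-(\kappa+5)M}\ge n^{-(\kappa+5)M_0-o(1)}$.

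\paragraph{Extrapolation.}
For an active position $l$, the change of score along \eqref{eq:curve} is
\begin{equation}\label{eq:score}
 -(\Pi q_i)^\top\Pi k_l+
 \Big((1-a)\Pi q_i+\frac bdU\varphi(x_i)\Big)^{\!\top}
 \Big((1-a)\Pi k_l+\frac bdU\psi(y_l)\Big).
\end{equation}
The encodings divided by $d$ have norm at most $d^{-1/2}\le R$. For complex $a,b$ with $|a|,|b|\le\rho$, the modulus of \eqref{eq:score} is thus at most $R^2+9\rho^2R^2\le10\ell$. By \eqref{eq:regular}, $|F_p|\le2n^{10}$ on this polydisc.

Let $P_p$ be the Taylor polynomial of $F_p$ at the origin of total degree $M$. Cauchy's estimate on complex lines through the origin gives
\begin{equation}\label{eq:taylor}
 |F_p(a,b)-P_p(a,b)|\le2n^{10}\big(\max\{|a|,|b|\}/\rho\big)^M
 \qquad(|a|,|b|\le1).
\end{equation}
By \eqref{eq:data} and \eqref{eq:taylor}, $P_p$ is within $\eta$ of the data at every good node. Lemma~\ref{lem:list} therefore lists a polynomial whose coefficients are within $2^{O(M)}\eta$ of those of $P_p(\theta\,\cdot,\theta\,\cdot)$. Deleting the monomials of total degree above $M$ preserves this property. Each remaining monomial is at most $\theta^{-M}$ at $(1/\theta,b_u/\theta)$. Using \eqref{eq:taylor} again, we obtain for this candidate
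\[
 |\widehat P(1/\theta,b_u/\theta)-F_p(1,b_u)|
 \le2^{O(M)}n^{10}\rho^{-M}\le n^{10-\gamma M_0+o(1)} .
\]
By \eqref{eq:selector-size} and \eqref{eq:constants}, $\widehat\Theta_p$ is then within $n^{-K-3}$ of $\Theta_p=\sum_u\pi_uF_p(1,b_u)$.

\paragraph{Reading the position.}
At $(a,b)=(1,b_u)$, expression \eqref{eq:score} equals $-(\Pi q_i)^\top\Pi k_l+u\lambda z(x_i,y_l)$. By \eqref{eq:selector}, every nonorthogonal pair cancels in $\Theta_p$. Position $j$ is active, and it holds the only retained partner of $x^*$. Hence
\[
 \Theta_1=E_{ij}(q_i,k_j)\,e^{-(\Pi q_i)^\top\Pi k_j}
 \ge\tfrac12n^{-K}e^{-R^2}\ge n^{-K-1},
 \qquad \Theta_2=\frac jn\,\Theta_1 .
\]
Both errors are at most $\Theta_1/n^2$, so $n\widehat\Theta_2/\widehat\Theta_1=j+O(1/n)$. The pair $(x^*,y^*)$ is tested and reported. A trial therefore succeeds with probability \eqref{eq:success}.

\subsection{The total cost}\label{sec:cost}

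A trial has $O(N/n)$ blocks of each kind. Sampling, the anchor sums and the $4L^2$ indices cost $n^{\nu+o(1)}$ per block. Since $n^\nu\le N$, their total is at most $(N/n)^2n^{1+o(1)}$. Each pair of blocks needs $4L^2$ runs of the second stage, and $2^{O(M)}n^{o(1)}=n^{o(1)}$ decoding time per row. As $T\ge n$, a trial costs $(N/n)^2\,Tn^{o(1)}$.

We need not know $T$ or $m_K$. For each power of two $T'\in[n,2n^{2-\varepsilon}]$, run $\lceil n^{2-\varepsilon}\ell^2/T'\rceil$ independent trials, stopping each run of the second stage after time $T'$. The total cost is $N^2n^{-\varepsilon+o(1)}$ for any reference. If \eqref{eq:favorable} holds, some $T'$ lies in $[T,2T)$, and then $m_K\ge T'n^\varepsilon/2$. By \eqref{eq:success}, one of the trials for this $T'$ succeeds with probability $1-o(1)$. Repeat the procedure for $\lceil\ell\rceil$ independently generated references; with probability $1-o(1)$, one of them satisfies \eqref{eq:favorable}. Markov's inequality turns the expected cost of the couplings into a fixed time bound, at the loss of a factor $\ell$.

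We have described exact Gaussian sampling and arithmetic. To implement the reduction, use $\lceil\ell^4\rceil$ binary places and couple it to the exact version. Each coordinate of a call has density at most $1/\sigma$, so its first $\lceil\ell^2\rceil$ places differ in the two versions with probability $n^{-\omega(1)}$. The same bound holds for each acceptance test, which compares a probability with a fresh uniform variable. All other rounding errors are $n^{-\omega(1)}$ and fit within the slack of the estimates above. Each arithmetic operation costs $n^{o(1)}$.

We have decided the Boolean instance with bounded error in time $N^2n^{-\varepsilon+o(1)}=O(N^{2-\varepsilon/(2\nu)})$. This contradicts the choice of $c_0$ and proves Theorem~\ref{thm:time}.

\section{The lower bound on the cache}

The next lemma says that the other values cannot cancel a change in one needed value, except on a small set of queries.

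\begin{lemma}[No cancellation between keys]\label{lem:cancel}
For all $K,A\ge1$ there is $C'=C'(c,\kappa,K,A)$ with the following property. Fix $i,j$ with $\bar w_{ij}\ge n^{-K}$. With probability $1-o(1)$, the noisy keys are such that, for every $u\in[-1,1]^n$ with $|u_j|\ge n^{-A}$,
\[
 \Pp_{q_i}\Big\{\Big|\sum_lu_lE_{il}(q_i,k_l)\Big|\le n^{-C'}\Big\}=o(1).
\]
Both $o(1)$ terms are uniform in the reference, $i$, $j$ and $u$.
\end{lemma}

\begin{proof}
Let $G\sim\mathcal N(0,I_d)$ and $D=\lceil2\Lambda/c\rceil\le\ell$. The multilinear homogeneous polynomials of degree $D$ form a space of dimension $\binom dD\ge(d/D)^D\ge d^{cD/2}\ge n$. Given the keys other than $k_j$, choose such a polynomial $P$ that vanishes at all of them and has $\E P(G)^2=1$.

The Hermite component of degree $D$ of $P(\bar k_j+\sigma G)$ is $\sigma^DP(G)$, so its $L^2$ norm is at least $\sigma^D$. By \eqref{eq:cw} with $\eta=d^{-D}$,
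\[
 |P(k_j)|\ge(\sigma/d)^D
\]
except with probability $C_0D/d=o(1)$. Fix regular keys that satisfy this inequality. In particular $\norm{k_l}\le\sqrt d$ for all $l$.

Write $q_i=\bar q_i+\sigma G$ and $e_l=E_{il}(\bar q_i,k_l)$. By \eqref{eq:regular}, $\sum_le_l\le2$ and $e_j\ge n^{-K}/2$. The sum in the lemma is
\[
 f(G)=\sum_lu_le_l\exp(\sigma G^\top k_l).
\]
Gaussian tilting and multilinearity give $\E[P(G)e^{\xi^\top G}]=e^{\norm\xi^2/2}P(\xi)$. Only the term $l=j$ survives in $\E[P(G)f(G)]$, so
\[
 \norm f_{L^2}\ge|u_j|\,e_j\,\sigma^D|P(k_j)|\ge n^{-A'},
 \qquad A'=A+K+\frac{2(2\kappa+1)}c+1 .
\]

Put $M=\lceil(2A'+2)\Lambda\rceil$, so that $d^{-M/2}\le n^{-A'-1}$. Let $f_M$ be the orthogonal projection of $f$ onto the polynomials of degree at most $M$. The Hermite component of degree $m$ of $e^{\xi^\top G}$ has squared norm $e^{\norm\xi^2}\norm\xi^{2m}/m!$. Since $\norm{\sigma k_l}\le d^{-3/2}$, it follows that
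\[
 \norm{f-f_M}_{L^2}\le d^{-3M/2},\qquad \norm{f_M}_{L^2}\ge\tfrac12n^{-A'} .
\]
By \eqref{eq:cw}, $|f_M(G)|\ge d^{-M}n^{-A'}/2$ except with probability $C_0M/d=o(1)$. By Chebyshev's inequality, $|f(G)-f_M(G)|\le d^{1-3M/2}\le d^{-M}n^{-A'}/4$ except with probability $d^{-2}$. Outside these two events,
\[
 |f(G)|\ge\tfrac14d^{-M}n^{-A'}>n^{-3A'-3}.
\]
We may take $C'=3A'+3$.
\end{proof}

\paragraph{Part 2 of Theorem~\ref{thm:cache}.}
We may assume $\delta\le1$. Put $A=4/\delta^2$, take $C'$ from Lemma~\ref{lem:cancel}, and set $C=C'+1$.

Let $V=(v_1,\ldots,v_t)$, let $\mathcal F$ collect the coins and the first $t$ queries and keys, and let $\mathcal M$ be the cache. Draw $V'$ from the conditional law of $V$ given $(\mathcal F,\mathcal M)$, conditionally independently of $V$. The later tokens are independent of $(\mathcal F,V,V')$. Replacing $V$ by $V'$ preserves the law of the input and, almost surely, the cache. The decoder therefore returns the same answers for both.

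Fix $j\in J_K(t)$ and a row $i>t$ with $\bar w_{ij}\ge n^{-K}$. Given $\mathcal F$, $\mathcal M$ and the later tokens, $V$ and $V'$ are independent and identically distributed. By Jensen's inequality, the answer for row $i$ is $C$-accurate for both with probability at least $\delta^2$. If in addition both inputs are regular, subtracting the two outputs and multiplying by $Z_i\le2$ gives
\begin{equation}\label{eq:collision}
 \Big\|\sum_{l\le t}E_{il}(q_i,k_l)(v_l-v_l')\Big\|_\infty\le4n^{-C}\le n^{-C'} .
\end{equation}

Choose a coordinate in which $v_j-v_j'$ is largest in absolute value. Let $u_l$ be that coordinate of $v_l-v_l'$ for $l\le t$, and let $u_l=0$ for $l>t$. Regular values give $u\in[-1,1]^n$. The query $q_i$ is independent of $u$ and the keys. By Lemma~\ref{lem:cancel}, the probability that \eqref{eq:collision} and $|u_j|\ge n^{-A}$ both hold is $o(1)$. Hence
\[
 \Pp\{\norm{v_j-v_j'}_\infty\le n^{-A}\}\ge\delta^2/2 .
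\]
If $v_j$ and $v_j'$ were independent, this event would have probability at most $(n^{-A}/\sigma)^d$. Apply the data processing inequality first to $v_j'$ and then to the indicator of the event. With mutual information measured in nats, this gives
\[
 I(v_j;\mathcal F,\mathcal M)\ge I(v_j;v_j')
 \ge\frac{\delta^2}2\,d\,(A\ell-\kappa\log d)-\log2\ge d\ell .
\]
The values are independent of one another and of $\mathcal F$. Therefore
\[
 s\log2\ge I(V;\mathcal M\mid\mathcal F)=I(V;\mathcal F,\mathcal M)
 \ge\sum_{j\le t}I(v_j;\mathcal F,\mathcal M)\ge|J_K(t)|\,d\ell ,
\]
which proves Theorem~\ref{thm:cache}.

\end{document}
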